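# The Sample and Communication Complexity of Decentralized Offline Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized offline optimization, $n$ networked nodes must maximize the average of their utilities using only logged records. We determine, up to polylogarithmic factors, how many records and bits this requires for $s$-smooth utilities in a fixed dimension $d$. The utilities need not be concave. The logging densities are unknown, node-specific, and only bounded above and below. Regret $\epsilon$ requires about $1+\epsilon^{-d/s}/\Gamma(n\epsilon^2)$ records per node, where $\Gamma(w)=w$ for $w\le1$ and $\Gamma(w)=\exp(2\sqrt{\kappa\ln w})$ for $w>1$, with an explicit $\kappa$. Collaboration therefore gives a linear gain up to $\epsilon^{-2}$ nodes and a subpolynomial gain afterwards. When each node has at least about $\epsilon^{-d/s}$ records, we also determine the optimal traffic on every connected graph, over all interactive randomized protocols with polynomially many rounds. One algorithm, which combines polynomial debiasing with multiscale sampling of nodes, attains both limits. Finally, we determine both costs when the common support is unknown.

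## I. Introduction

We consider nodes that must choose one shared design. Each node has its own utility and a fixed log of design–reward pairs, and it cannot run new experiments. Shi, Zhu, Chi, and Long [1] formulated this problem for beamforming, edge offloading, and wind-farm control. They proposed a decentralized diffusion sampler and studied its traffic at a given solution quality.

Their analysis leaves the basic limits open. It assumes accurate local models, so it does not say how many records are needed. Its lower bound concerns one variant of the sampler, so it does not say how many bits are needed.

Two features make these questions difficult. First, a node's logging density may be correlated with its utility. Pooling the records is then biased, and averaging local fits removes their noise but keeps their bias. Second, the network need not hear from every node at every resolution. Which nodes it can skip depends on its geometry.

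We make the following contributions:

- We determine the number of records per node for every network size and accuracy (Theorem 1). The answer has a transition at $n=\epsilon^{-2}$, and we identify the exact constant in the subpolynomial gain beyond it.
- We characterize the optimal traffic on every connected graph through a combinatorial separation profile (Theorem 2). The lower bound allows arbitrary interaction, whereas our algorithm only collects sums and broadcasts its answer.
- We determine the cost of satisfying an unknown common support (Theorem 3). This requirement removes both the gain beyond $\epsilon^{-2}$ nodes and the savings from a well-connected graph.

## II. Related Work

### A. Offline optimization

Conservative surrogates [2] and conditional diffusion models [3] optimize from a single pooled log. The method of [1] composes local diffusion models, and estimation error is a known obstacle to such composition [4]. For one smooth function, the worst-case sample size is about $\epsilon^{-2-d/s}$ [5]. Cai and Yuan [6] estimate the mean of many curves whose observation points are common or drawn from a common law. Here every node has its own unknown law.

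Our statistical tools have precedents. Higher-order U-statistic corrections come from [7]. Chebyshev approximation and its dual, moment matching, are used in [8]–[10], and [10] applies them to bandits with an unknown logging policy. The closest antecedent is work on functionals under rough random design [11], which we cite from memory. It finds a correction of the form $\exp(-c\sqrt{\log N})$ for a single sample. The idea of telescoping local projections and approximating their denominators by polynomials should be credited to that line of work. We obtain the joint dependence on records, nodes, and traffic when the utilities differ.

### B. Decentralized estimation and optimization

Distributed nonparametric estimation [12], [13] assumes a common regression function and a central server. Communication-efficient decentralized online learning [14] assumes convex losses and fresh feedback. Neither covers our problem.

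Our information lemma is a version of the hide-and-seek bounds of [15], [16]. Summing lower bounds over graph cuts follows [17], [18]. Using fewer samples at finer resolutions is the multilevel Monte Carlo principle [19], and our sampling design uses low-diameter decompositions [20]. We show that one separation profile governs both the upper and the lower bound.

## III. System Model and Problem Formulation

### A. Nodes, records, and common support

There are $n\ge2$ nodes. Node $i$ holds $N\ge1$ independent records $(x,r)$ with
$$x\sim p_i,\qquad r\in[-1,1],\qquad \mathbb E[r\mid x]=f_i(x).$$
Records at different nodes are independent. The design region is $\mathcal X=[0,1]^d$, and the objective is $F=n^{-1}\sum_i f_i$. The *regret* of a design $x\in\mathcal X$ is $\max_{\mathcal X}F-F(x)$.

**Assumption 1 (Smooth utilities).** Let $s>0$ and $s_0=\lceil s\rceil-1$. The partial derivatives of each $f_i$ of order at most $s_0$ are bounded by one. Those of order $s_0$ are $(s-s_0)$-Hölder with constant one.

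**Assumption 2 (Coverage).** For known constants $0<a<1<b$, every density satisfies $a\le p_i\le b$ on $\mathcal X$.

The densities are otherwise unknown. They may be discontinuous and may put mass outside $\mathcal X$. Section V-C removes the assumption that $\mathcal X$ lies in the common support.

Positive constants $c,C,\epsilon_0$ depend only on $(s,d,a,b)$, and $c,C$ may change between occurrences. We assume $0<\epsilon\le\epsilon_0$ and write
$$\mathsf L=\ln(n/\epsilon),\qquad \rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \kappa=\frac ds\ln\frac1\rho .$$

### B. Communication model

The nodes know a connected undirected graph $\mathcal G$ and share a random seed. In each round, a node sends any bit string, or nothing, on each incident link. We allow $(n/\epsilon)^{10}$ rounds. Any fixed polynomial would do, since this limit only prevents silence from carrying unlimited information.

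The *traffic* of a protocol is its worst-case total number of transmitted bits. At the end, each node outputs a design. The protocol *attains regret $\epsilon'$* if, on every instance, all outputs have regret at most $\epsilon'$ with probability at least $0.9$.

For $0<\delta\le1$, the *separation profile* $\Lambda(\delta)$ is the largest product $q\ell$ of integers $q\ge2$ and $\ell\ge1$ for which $\mathcal G$ has $q$ node sets such that:

- the sets are at pairwise distance at least $\ell$;
- each set has at least $\delta n/\sqrt q$ nodes.

We set $\Lambda(\delta)=1$ if there are no such sets. The size condition says that giving the sets independent random signs moves the network average by about $\delta$.

## IV. Multiscale Debiased Aggregation

### A. Local increments

Level $j$ partitions $\mathcal X$ into cubes of side $h_j=2^{-j}$. For a level-$j$ cube $Q$, let $\varphi_Q:Q\to\mathbb R^D$ be a basis of the polynomials of degree at most $s_0$. We take it orthonormal for the uniform probability on $Q$, by rescaling one fixed basis. Omitting the node index, define
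$$G_Q=h_j^{-d}\,\mathbb E[\mathbf 1_Q\varphi_Q\varphi_Q^\top],\qquad g_Q=h_j^{-d}\,\mathbb E[\mathbf 1_Q\,r\varphi_Q].$$
Assumption 2 gives $aI\preceq G_Q\preceq bI$. The weighted fit $f_Q=\varphi_Q^\top G_Q^{-1}g_Q$ reproduces polynomials, so Taylor's theorem gives
$$\sup_Q|f-f_Q|\le Ch_j^s. \tag{1}$$

Let $Q'$ be the parent of $Q$. Define $\Delta_Q\in\mathbb R^D$ by $\varphi_Q^\top\Delta_Q=f_Q-f_{Q'}$ on $Q$. At level zero, use $G_{Q'}=I$, $g_{Q'}=0$, and $f_{Q'}=0$. The increments telescope to the finest fit, and (1) gives $\|\Delta_Q\|\le Ch_j^s$.

### B. Polynomial debiasing

A node may have no record in a fine cube, so it cannot invert its empirical Gram matrix. We replace the inverse by a polynomial.

Put $H=\operatorname{diag}(G_Q,G_{Q'})$ and $T=(2H-(a+b)I)/(b-a)$. Define $c_m$ and $P_k$ by
$$\frac1{\det((1+z^2)I+2zT)}=\sum_{m\ge0}c_m(T)z^m,\qquad P_k(H)=\Big(\frac2{\sqrt a+\sqrt b}\Big)^{4D}\sum_{m=0}^kc_m(T)\rho^m .$$
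Each $c_m$ is a polynomial of degree at most $m$, because every factor of $T$ comes with a factor of $z$.

We assign level $j$ the degree
$$k_j=\big\lfloor \ln(h_j^s/\epsilon)/\ln(1/\rho)\big\rfloor$$
and use only levels with $k_j\ge2D$. By Cramer's rule, $\det(H)\Delta_Q$ is a polynomial of degree at most $2D$ in $\theta=(G_Q,G_{Q'},g_Q,g_{Q'})$. Hence
$$\Psi_Q(\theta)=P_{k_j-2D}(H)\,\det(H)\,\Delta_Q \tag{2}$$
has degree at most $k_j$. Its approximation error is proportional to $\Delta_Q$, which is why fine levels need only a low degree.

The vector $\theta$ is the mean of an observable vector $Z$ computed from one record. Given a block of $M$ records, node $i$ replaces each monomial $\theta_{t_1}\cdots\theta_{t_k}$ in (2) by the average of $Z_{m_1,t_1}\cdots Z_{m_k,t_k}$ over distinct records $m_1,\dots,m_k$. The result $Y_{i,Q}$ is unbiased for $\Psi_Q(\theta)$. Lemma 1 in Appendix A gives a known bound $\sigma_j^2$ on the variance of each coordinate.

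### C. Aggregation over the network

In *full mode*, the nodes sum all $Y_{i,Q}/n$ along a spanning tree.

In *sampled mode*, they keep only levels with $\delta_j:=\epsilon/h_j^s\le\mathsf L^{-4}$. Lemma 2, applied with $\delta_j$, supplies sampling probabilities $\pi_{j,i}$. The root is a node that has positive probability at every retained level.

The nodes of a connected graph can be ordered so that consecutive nodes are within distance three [21]. We cut this order into groups of between $\nu_j$ and $2\nu_j$ nodes, where
$$\nu_j=\min\{n,\lceil\sigma_j^2/h_j^{2s}\rceil\}.$$
Let $A(i)$ be the group of node $i$. A set $\mathcal S$ includes each node $i$ independently with probability $\pi_{j,i}$, and the estimate is
$$\frac1n\sum_{i\in\mathcal S}\frac1{\pi_{j,i}|A(i)|}\sum_{i'\in A(i)}Y_{i',Q}. \tag{3}$$
This weighted sum is collected along a smallest subtree containing the root and the selected groups. A constant-factor approximation to that subtree also suffices.

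**Algorithm 1: Multiscale debiased aggregation**

1. Each node splits its records into $R=\lceil C\ln(1/\epsilon)\rceil$ blocks of size $M=\lfloor N/R\rfloor$.
2. For each block and level, the nodes compute $Y_{i,Q}$ for all cubes and aggregate them at the root. Sampled mode draws a fresh $\mathcal S$ each time.
3. The root takes the coordinatewise median $\widehat\Delta_Q$ over the blocks.
4. It maximizes $\widehat F=\sum_Q\mathbf 1_Q\varphi_Q^\top\widehat\Delta_Q$ over a grid of mesh $\epsilon^{1/\min(s,1)}$ and broadcasts the maximizer.

## V. Theoretical Results

### A. Number of records

Let $N^\star(\epsilon,n)$ be the least $N$ for which some protocol attains regret $\epsilon$. Define
$$\Gamma(w)=\begin{cases}w,&w\le1,\\ \exp\big(2\sqrt{\kappa\ln w}\big),&w>1,\end{cases}\qquad\qquad \mathsf N=1+\frac{\epsilon^{-d/s}}{\Gamma(n\epsilon^2)} .$$

**Theorem 1 (Sample complexity).** Under Assumptions 1 and 2,
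$$c\,\mathsf N\le N^\star(\epsilon,n)\le\ln^C(1/\epsilon)\,\mathsf N .$$
The lower bound holds even if one processor sees all records and their origins. Full mode attains the upper bound on every connected graph, with traffic at most $\mathsf L^Cn\epsilon^{-d/s}$.

*Proof.* See Appendix B.

**Remark 1 (The value of collaboration).** Up to $n=\epsilon^{-2}$, only the total number $nN\approx\epsilon^{-2-d/s}$ of records matters. Beyond that point, reducing each log by a further factor $u$ takes
$$n\approx\epsilon^{-2}\exp\big(\ln^2u/(4\kappa)\big)$$
nodes, up to polylogarithmic changes in $u$.

This slowdown is caused by the unknown logging densities. If node $i$ knew $p_i$, weighting its records by $1/p_i(x)$ would estimate the unweighted polynomial fits without bias and with variance $C/(Mh_j^d)$. The same upper-bound proof would then give $\Gamma(w)=w$ for all $w$.

### B. Communication cost

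Define
$$\mathsf B=n+\frac{\epsilon^{-2-2d/s}}{\max\{N,\epsilon^{-d/s}\}}+\max_{\epsilon\le\delta\le1}\Big(\frac\delta\epsilon\Big)^{d/s}\Lambda(\delta). \tag{4}$$
The three terms pay for announcing the design, averaging reward noise, and reconciling different utilities.

**Theorem 2 (Optimal traffic on every graph).** Under Assumptions 1 and 2, the following hold on every connected graph.

1. If $N\ge\mathsf L^C\max\{\mathsf N,\epsilon^{-d/s}\}$, sampled mode attains regret $\mathsf L^C\epsilon$ with traffic at most $\mathsf L^C\mathsf B$.
2. For every $N$, any protocol that attains regret $\epsilon/\mathsf L$ has traffic at least $c\,\mathsf B/\mathsf L^3$. This holds even if every $p_i$ is known to be uniform.

*Proof.* See Appendices C and D.

**Remark 2 (Standard networks).** Disjointness of the sets forces $q\le\min\{n,\delta^{-2}\}$. Packing their neighborhoods gives $q\ell\le2n$ on a ring and $q\ell^2\le Cn$ on a square grid. On a star or complete graph, $\ell\le2$. Equally spaced blocks attain the resulting bounds when $\delta\le c$. This gives the following orders.

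| Graph | $\Lambda(\delta)$ | Last term of (4) |
|---|---|---|
| Ring | $n$ | $n\,\epsilon^{-d/s}$ |
| Square grid | $\sqrt n\min\{\sqrt n,\delta^{-1}\}$ | $\sqrt n\,\epsilon^{-d/s}\min\{\sqrt n,\epsilon^{-1}\}^{(1-d/s)_+}$ |
| Star or complete | $\min\{n,\delta^{-2}\}$ | $\epsilon^{-d/s}\min\{n,\epsilon^{-2}\}^{(1-d/(2s))_+}$ |

On the rings used in [1], no calibration or tracking scheme can improve on $n\epsilon^{-d/s}$ in the worst case, apart from logarithms. Full mode attains this traffic together with the optimal number of records.

**Remark 3 (Very small logs).** For $N<\epsilon^{-d/s}$, we do not determine the traffic on every graph to within logarithms. However, if regret $\epsilon$ is attainable, Theorem 1 gives $N\ge c\epsilon^{-d/s}/\Gamma(n\epsilon^2)$. Theorem 2(1) then applies after enlarging $\epsilon$ by a factor $\mathsf L^C\Gamma(n)^{s/d}=\mathsf L^Cn^{o(1)}$.

### C. Common-support satisfaction

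Now replace Assumption 2 by the following condition. Node $i$ has an unknown support $\mathcal X_i\subseteq\mathcal X$, on which $a\le p_i\le b$.

Finite samples cannot certify exact membership in an arbitrary support, so we allow the sup-norm tolerance $\tau=\epsilon^{1/s}$. A design is *interior* if its $\tau$-neighborhood in $\mathcal X$ lies in every $\mathcal X_i$, and we assume that one exists. A protocol *succeeds* if, with probability at least $0.9$, every output is within $\tau$ of each $\mathcal X_i$ and has utility at least $F(x)-\epsilon$ for every interior $x$.

**Theorem 3 (Unknown supports).** Let $\mathsf N'=\epsilon^{-d/s}\max\{1,(n\epsilon^2)^{-1}\}$. On every connected graph, $C\mathsf L\,\mathsf N'$ records per node and traffic $C\mathsf L\,n\epsilon^{-d/s}$ suffice. Every successful protocol needs at least $c\,\mathsf N'$ records per node and traffic at least $c\,n\epsilon^{-d/s}/\mathsf L^2$.

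*Proof.* See Appendix E.

## VI. Conclusion

We determined the records and traffic needed for decentralized offline optimization of smooth utilities. Unknown logging densities limit how far additional nodes can replace local records. The separation profile describes the effect of topology, and that effect disappears when supports must also be learned. These are worst-case results in a fixed dimension, with constants that can grow quickly in $d$. Smooth logging densities and structured high-dimensional utilities remain to be characterized.

## Appendix A: Analytical Preliminaries

### A. Bias and variance

**Lemma 1 (Polynomial estimator).** If $M\ge2k_j$, each coordinate of $Y_{i,Q}$ satisfies
$$|\mathbb EY_{i,Q}|\le Ch_j^s,\qquad |\mathbb EY_{i,Q}-\Delta_{i,Q}|\le Ck_j^{4D}\epsilon,$$
and, for a constant $C_1$,
$$\operatorname{Var}Y_{i,Q}\le\sigma_j^2:=C_1\sum_{k=1}^{k_j}\Big(\frac{C_1k}{Mh_j^d}\Big)^k. \tag{5}$$

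*Proof.* **Step 1: Bias.** The $2D$ eigenvalues of $T$ have the form $\cos\alpha$, and
$$1+2z\cos\alpha+z^2=(1+ze^{\mathrm i\alpha})(1+ze^{-\mathrm i\alpha}).$$
The generating function is therefore a product of $4D$ geometric series with coefficients of modulus one. Thus $|c_m(T)|\le(m+1)^{4D}$.

Direct calculation gives $(1+\rho^2)I+2\rho T=4H/(\sqrt a+\sqrt b)^2$. Hence $P_\infty(H)=1/\det H$, and
$$|P_k(H)\det H-1|\le C(k+1)^{4D}\rho^k .$$
Both claims about the mean follow from $\|\Delta_Q\|\le Ch_j^s$ and $h_j^s\rho^{k_j+1}<\epsilon$.

**Step 2: Derivatives.** For $|z|\le\sqrt\rho$, the matrix $(1+z^2)I+2zT$ is normal, with singular values at least $(1-\sqrt\rho)^2$. A complex perturbation of $T$ of norm at most $(1-\sqrt\rho)^2/4$ preserves half this bound.

Cauchy's estimate gives $|c_m|\le C\rho^{-m/2}$ on this neighborhood, so $|P_k|\le C$ there, uniformly in $k$. Each coordinate $\Psi$ of (2) is thus bounded by $C$ on a complex polydisc of constant radius around $\theta$. A second Cauchy estimate gives
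$$|\nabla^k\Psi(\theta)[v_1,\dots,v_k]|\le C^{k+1}k!\prod_t\|v_t\|_1 .$$

**Step 3: Variance.** Put $\xi_m=Z_m-\theta$ and $(M)_k=M(M-1)\cdots(M-k+1)$. Expanding each monomial around $\theta$ gives
$$Y=\sum_{k=0}^{k_j}\frac1{k!\,(M)_k}\sum_{m_1,\dots,m_k\text{ distinct}}\nabla^k\Psi(\theta)[\xi_{m_1},\dots,\xi_{m_k}].$$
Terms with different index sets are orthogonal, so
$$\operatorname{Var}Y=\sum_{k=1}^{k_j}\frac{\mathbb E\big(\nabla^k\Psi(\theta)[\xi_1,\dots,\xi_k]\big)^2}{k!\,(M)_k}.$$
Since $p_i\le b$, we have $\mathbb E\|\xi_m\|_1^2\le Ch_j^{-d}$. The bounds $k!\le k^k$ and $(M)_k\ge(M/2)^k$ now give (5). ∎

### B. Sampling the nodes

We first note that
$$\tfrac18\min\{n,\delta^{-2}\}\le\Lambda(\delta)\le2n. \tag{6}$$
The lower bound is immediate if $\delta^{-2}<8$. Otherwise, split the nodes evenly into $q=\min\{n,\lfloor\delta^{-2}/4\rfloor\}$ sets and take $\ell=1$. For the upper bound, the neighborhoods of radius $\lceil\ell/2\rceil-1$ of the $q$ sets are disjoint, and each has at least $\ell/2$ nodes.

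**Lemma 2 (Sampling design).** For each $\delta\in(0,1]$, there are $\pi_i\in\{0\}\cup[1/n,1]$ with the following properties. Let $V_+=\{i:\pi_i>0\}$, and let $\mathcal S$ include each node $i$ independently with probability $\pi_i$. Then
$$n-|V_+|\le C\mathsf L^3\delta n,\qquad \sum_{i\in V_+}\Big(\frac1{\pi_i}-1\Big)\le C\mathsf L^3\delta^2n^2,\qquad \sum_i\pi_i\le\delta^{-2}. \tag{7}$$
For every $o\in V_+$, a smallest subtree containing $\mathcal S\cup\{o\}$ has at most $C\mathsf L^4\Lambda(\delta)$ edges in expectation.

*Proof.* **Step 1: Decomposition.** For each power of two $\ell\le4n$, we partition the nodes into colored clusters by ball growing [20]. All distances are measured in $\mathcal G$.

At the start of a color, all uncolored nodes are available. Grow a ball around an available node in steps of $\ell$, until one more step at most doubles the number of available nodes in it. The available nodes of the inner ball form a cluster. Those in the last shell are deferred to later colors. Repeat until no node is available.

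Each color covers at least half the uncolored nodes, so there are at most $1+\log_2n$ colors. Clusters have diameter at most $2\ell\log_2n$. Clusters of the same color are more than $\ell$ apart.

A *class* consists of the clusters with the same scale, color, and value of $\lfloor\log_2(\text{size})\rfloor$. There are at most $C\mathsf L^2$ classes per scale and $C\mathsf L^3$ in total.

**Step 2: Probabilities.** The *mass* $\phi$ of a class is the fraction of nodes that it covers. Call the class *light* if $\phi\le6\delta$. Set $\pi_i=0$ if $i$ lies in a light class. Otherwise set
$$\pi_i=\min\{1,\phi_i/(\delta^2n)\},$$
where $\phi_i$ is the smallest mass of a class containing $i$.

The first and third bounds in (7) are immediate. For the second, charge $1/\pi_i-1\le\delta^2n/\phi_i$ to a class that attains $\phi_i$. Each class is charged at most $\delta^2n^2$.

**Step 3: Clusters met by the sample.** Write $\Lambda=\Lambda(\delta)$. Consider a class that is not light, with $q$ clusters at scale $\ell$. The sample meets at most $\min\{q,\phi^2/\delta^2\}$ of them in expectation.

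If $q\ge2$, put $q'=\min\{q,\lfloor\phi^2/(16\delta^2)\rfloor\}\ge2$. Each cluster has at least $\phi n/(2q)$ nodes. Merging the clusters evenly gives $q'$ sets at pairwise distance at least $\ell$, each of size at least $\phi n/(4q')\ge\delta n/\sqrt{q'}$. Hence $q'\ell\le\Lambda$, and the expected number of clusters met is at most $32q'\le32\Lambda/\ell$.

Let $\ell^*$ be the smallest power of two above $\Lambda$, so $\ell^*\le4n$ by (6). Including classes with $q=1$, the sample meets at most $C\mathsf L^2\Lambda/\ell$ clusters in expectation at each scale $\ell\le\ell^*$.

At scale $\ell^*$, every class that is not light must be a single cluster with more than $6\delta n$ nodes. Any two such clusters are within distance $\Lambda/2$, by the definition of $\Lambda$. Thus $V_+$ has diameter at most $C\mathsf L\Lambda$.

**Step 4: The subtree.** Choose a sampled representative in each cluster that the sample meets. Join every sampled node to its scale-one representative. By (6) and (7), this costs at most $C\mathsf L\Lambda$ edges in expectation.

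Next, for $\ell<\ell^*$, join each scale-$\ell$ representative to the representative of its scale-$2\ell$ cluster. This costs $C\mathsf L^3\Lambda$ per scale. Finally, join the at most $C\mathsf L^2$ representatives at scale $\ell^*$ to $o$. Summing over scales proves the claim. ∎

### C. An information bound

**Lemma 3 (Finding a planted coordinate).** Players share a variable $W$, and player $i$ holds $Z_{i1},\dots,Z_{iK}$, where $K\ge4$. Under $\mathbb P_0$, all $Z_{ij}$ are independent given $W$. Let $d\mathbb P_j/d\mathbb P_0=\prod_iL_{ij}$, where $L_{ij}$ is a function of $(Z_{ij},W)$ with
$$\mathbb E_0[L_{ij}\mid W]=1,\qquad |L_{ij}-1|\le\beta\le1/2.$$
The players write interactively on a public board and may use private coins. Suppose that, for each $j$, the transcript $\Pi$ identifies $j$ with $\mathbb P_j$-probability at least $3/4$. Then its entropy under $\mathbb P_0$, in nats, satisfies $\mathrm H_0(\Pi\mid W)\ge K/(4\beta^2)$.

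*Proof.* The probability of a transcript factors over the players. Their inputs therefore remain independent under $\mathbb P_0$ given $(\Pi,W)$. The likelihood ratio of $(\Pi,W)$ is $\prod_i(1+m_{ij})$, where $m_{ij}=\mathbb E_0[L_{ij}-1\mid\Pi,W]$.

We have $\mathbb E_0m_{ij}=0$, and $-\ln(1+m)\le-m+m^2$ for $|m|\le1/2$. For the laws of $(\Pi,W)$, these facts and Pinsker's inequality give
$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\sum_{i,j}\mathbb E_0m_{ij}^2\le2\beta^2\sum_{i,j}I_0(Z_{ij};\Pi\mid W)\le2\beta^2\,\mathrm H_0(\Pi\mid W).$$
The last step uses independence of the $Z_{ij}$.

The average total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at least $3/4-1/K\ge1/2$. Pinsker's and Jensen's inequalities make the left side at least $K/2$. ∎

### D. Hard instances

Fix a smooth nonnegative function with maximum one and compact support in the open unit cube. A *bump* on a cube of side $h$ is its rescaled copy with height $\eta=c_0h^s$. We choose $c_0\le1/5$ small enough that every combination of disjoint bumps of equal size, with coefficients in $[-1,1]$, satisfies Assumption 1. All lower bounds use rewards in $\{-1,1\}$.

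## Appendix B: Proof of Theorem 1

Write $w=n\epsilon^2$. We use
$$\Gamma(w)\le\min_{k\in\{1,2,\dots\}}e^{\kappa k}w^{1/k}\le e^\kappa\,\Gamma(w). \tag{8}$$
For $w\le1$, the minimum is at $k=1$. For $w>1$, use the arithmetic–geometric mean inequality and the choice $k=\lceil\sqrt{\ln w/\kappa}\,\rceil$.

**Step 1: Variance of the network average.** Suppose that $N\ge C\ln^2(1/\epsilon)\mathsf N$. Then $M\ge2k_j$ and $M\ge2C_1k_j\mathsf N$ at every level.

The definition of $k_j$ gives $h_j^{-d}\le\epsilon^{-d/s}e^{-\kappa k_j}$. By (8), it follows that $\mathsf N\ge h_j^{-d}w^{-1/k}$ for every $k\le k_j$. The $k$th summand in (5) is therefore at most $2^{-k}w$. Hence
$$\sigma_j^2/n\le C_1\epsilon^2. \tag{9}$$

**Step 2: Regret and finite precision.** Each node clips its contribution at $\pm(n/\epsilon)^C$ and rounds it to a multiple of $\epsilon/n$. Every partial sum then has $O(\mathsf L)$ bits. Rounding changes an aggregate by at most $\epsilon$. By the second-moment bounds, clipping affects a given aggregate with probability at most $1/20$.

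By (9) and Chebyshev's inequality, each block estimates a given coordinate of $n^{-1}\sum_i\mathbb EY_{i,Q}$ within $C\epsilon$ with probability at least $3/4$. The median fails with probability at most $e^{-R/8}$. There are at most $C\epsilon^{-d/s}$ coordinates, so all medians succeed with probability at least $0.99$.

There are $O(\ln(1/\epsilon))$ levels, and the finest has $h_j^s\le C\epsilon$. Lemma 1 and (1) give
$$\|\widehat F-F\|_\infty\le C\epsilon\ln^{4D+1}(1/\epsilon).$$
The regret is at most twice this error plus $C\epsilon$ for the grid.

Now run the algorithm with $\epsilon/t$ in place of $\epsilon$, where $t=\ln^{4D+2}(1/\epsilon)$. By (8), this increases $\mathsf N$ by a factor at most $Ct^{2+d/s}$. Each tree edge carries $R$ numbers per coordinate, which also gives the traffic bound.

**Step 3: A moment-matching prior.** For the lower bound, fix $k\ge1$, and assume $w>1$ if $k\ge2$. By (8) and $N\ge1$, it suffices to prove
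$$N\ge c\,\epsilon^{-d/s}e^{-\kappa k}w^{-1/k}. \tag{10}$$

For $k=1$, set $U=\zeta=\gamma=1$. For $k\ge2$, let $u_1,\dots,u_k$ be the extremal points of the Chebyshev polynomial of degree $k-1$ on $[a,b]$. Let $v_1,\dots,v_k$ be the Lagrange weights for evaluation at zero.

These weights alternate in sign, as do the values of the Chebyshev polynomial. Since $(b+a)/(b-a)=(\rho+\rho^{-1})/2$, interpolating that polynomial gives
$$\gamma^{-1}:=\sum_t|v_t|=\tfrac12\big(\rho^{k-1}+\rho^{1-k}\big)\le\rho^{-k}.$$
Let $(U,\zeta)=(u_t,\operatorname{sign}v_t)$ with probability $\gamma|v_t|$. Then
$$\mathbb E[\zeta P(U)]=\gamma P(0)\quad\text{for every polynomial $P$ of degree less than }k. \tag{11}$$

Choose $h$ so that $\eta=c_0h^s=4\epsilon/\gamma$. Then $h^{-d}\ge c\epsilon^{-d/s}e^{-\kappa k}$. We may assume that $h$ is below a small constant. For $k=1$ this follows from $\epsilon\le\epsilon_0$. For $k\ge2$, a larger $h$ makes (10) a consequence of $N\ge1$.

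Take disjoint cubes $A_+,A_-$ of side $h$. Let $\psi$ be the bump on $A_+$ minus the bump on $A_-$. Take a further disjoint set $A_0$ of volume $2C_0h^d$, and define
$$p_U=\begin{cases}U&\text{on }A_+\cup A_-,\\ 1+(1-U)/C_0&\text{on }A_0,\\ 1&\text{elsewhere in }\mathcal X.\end{cases}$$
For a large constant $C_0$, this is a probability density with values in $[a,b]$.

Draw $(U_i,\zeta_i)$ independently for the nodes. Under hypothesis $\pm$, node $i$ has density $p_{U_i}$ and utility $\pm\zeta_i\psi$.

**Step 4: Optimization distinguishes the hypotheses.** For $k\ge2$, we have $\mathbb E\zeta=\gamma$ and $n\gamma^2=16w/\eta^2\ge400$. Thus $n^{-1}\sum_i\zeta_i\ge\gamma/2$ with probability at least $0.99$. For $k=1$, this always holds.

On this event $\max F\ge2\epsilon$, so a design with regret at most $\epsilon$ lies in $A_\pm$ under hypothesis $\pm$. The two laws of the complete data must therefore have total variation distance at least $0.78$. By Pinsker's inequality, their KL divergence exceeds one.

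**Step 5: Few records cannot distinguish them.** For $k=1$, the divergence is at most $CnNh^d\eta^2\le CwNh^d$, which gives (10).

Let $k\ge2$. The set $A_+\cup A_-\cup A_0$ has probability $\omega=2(1+C_0)h^d$ for every $U$, and records outside it carry no information. Condition on a node having $m$ records inside it. Relative to uniform locations and fair rewards, their likelihoods are
$$l_\pm=\mathbb E\prod_{t=1}^mp_U(x_t)\big(1\pm\zeta r_t\psi(x_t)\big).$$
Because $\zeta\in\{-1,1\}$,
$$l_+-l_-=\mathbb E\Big[\zeta\prod_tp_U(x_t)\Big]\Big(\prod_t(1+r_t\psi(x_t))-\prod_t(1-r_t\psi(x_t))\Big).$$
The second factor vanishes unless some $x_t$ lies in $A_+\cup A_-$. In that case, $\prod_tp_U(x_t)$ is a polynomial in $U$ of degree $m$ that vanishes at zero. By (11), $l_+=l_-$ whenever $m<k$.

For $m\ge k$, we use $|l_+-l_-|\le\eta C^m$ and $l_-\ge(a/2)^m$. The probability of $m$ records is at most $(N\omega)^m$. If $Nh^d\le c_1w^{-1/k}$ for a small constant $c_1$, the chi-squared divergence at one node is therefore at most
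$$\eta^2\sum_{m\ge k}(CNh^d)^m\le2\eta^2(Cc_1)^k/w .$$
Since $n\eta^2\le16w\rho^{-2k}$, the total KL divergence is at most $32(Cc_1/\rho^2)^k<1$. This contradicts Step 4 and proves (10). ∎

## Appendix C: Proof of Theorem 2(1)

If no level is retained, then $\mathsf L^4\epsilon>1$ and a fixed design suffices. Otherwise, the finest retained level has $h_j^s\le C\mathsf L^4\epsilon$.

**Step 1: The root.** The $\delta_j$ form a geometric sequence bounded by $\mathsf L^{-4}$. By (7), at most $Cn/\mathsf L<n$ nodes have probability zero at some level. The required root therefore exists.

**Step 2: Estimation error.** Fix a coordinate at level $j$, and write $Y_{i,Q}=\mu_i+\xi_i$ with $\mathbb E\xi_i=0$. Replacing each $\mu_i$ by its group mean preserves both the network average and the bound $Ch_j^s$.

By (7), the part of (3) coming from the $\mu_i$ has bias at most $C\mathsf L^3h_j^s\delta_j=C\mathsf L^3\epsilon$. Its variance is at most $C\mathsf L^3\epsilon^2$.

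For a group $A$, put $w_A=\sum_{i\in A\cap\mathcal S}1/\pi_{j,i}$. Then
$$\mathbb Ew_A^2\le|A|^2+\sum_{i\in A\cap V_+}(1/\pi_{j,i}-1).$$
The part coming from the $\xi_i$ has second moment at most
$$\frac1{n^2}\sum_A\frac{\sigma_j^2}{|A|}\,\mathbb Ew_A^2\le\frac{\sigma_j^2}n+C\mathsf L^3\frac{\sigma_j^2\delta_j^2}{\nu_j}\le C\mathsf L^3\epsilon^2,$$
by (9) and the definition of $\nu_j$.

All weights are polynomially bounded because $\pi_{j,i}\ge1/n$ on $V_+$. The clipping and median argument of Appendix B, Step 2, now gives regret at most $\mathsf L^C\epsilon$ with probability at least $0.99$.

**Step 3: Traffic.** Each group is spanned by at most $6\nu_j$ edges. At most $\min\{n/\nu_j,\delta_j^{-2}\}$ groups are selected in expectation. By (6),
$$\min\{n,\nu_j\delta_j^{-2}\}\le8\Lambda(\delta_j)+\sigma_j^2/\epsilon^2 .$$
Lemma 2 therefore bounds the expected size of the aggregation tree by $C\mathsf L^4\Lambda(\delta_j)+C\sigma_j^2/\epsilon^2$.

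The hypothesis $N\ge\mathsf L^C\epsilon^{-d/s}$ gives $Mh_j^d\ge2C_1k_j$. Then (5) yields $\sigma_j^2\le C/(Mh_j^d)$. Each tree carries $Dh_j^{-d}$ numbers per edge. The expected traffic, including the final broadcast, is at most
$$\mathsf L^C\Big(n+\sum_j\Big[h_j^{-d}\Lambda(\delta_j)+\frac{h_j^{-2d}}{N\epsilon^2}\Big]\Big)\le\mathsf L^C\,\mathsf B,$$
because $h_j^{-d}=(\delta_j/\epsilon)^{d/s}\le\epsilon^{-d/s}$.

The traffic depends only on the shared seed. If it would exceed 100 times this bound, the nodes output a fixed design without communicating. This adds at most $0.01$ to the failure probability. ∎

## Appendix D: Proof of Theorem 2(2)

Let a protocol attain regret $\epsilon/\mathsf L$ with traffic $B$. All densities in this appendix are uniform.

**Step 1: The first term.** Give $\lfloor n/2\rfloor$ nodes utility zero. Give the others $\psi$ in one instance and $-\psi$ in another, where $\psi$ is a difference of two disjoint bumps of constant size.

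Couple the two executions using the same coins and the same records at the zero-utility nodes. With positive probability both executions succeed. Each zero-utility node then has two different outputs, so it receives a bit in at least one execution. Hence
$$B\ge\tfrac12\lfloor n/2\rfloor\ge n/6. \tag{12}$$

**Step 2: Reduction to a public board.** Fix $\delta\in[\epsilon,1]$. Let $V_1,\dots,V_q$ be sets at pairwise distance at least $\ell$, as in the definition of $\Lambda(\delta)$. Shrink each to $v=\lceil\delta n/\sqrt q\,\rceil$ nodes.

Partition $\mathcal X$ into $K$ cubes of side $h=1/\lceil4(\delta/\epsilon)^{1/s}\rceil$, with bumps $\psi_1,\dots,\psi_K$. Then $K\ge\max\{4,(\delta/\epsilon)^{d/s}\}$, $\ln K\le C\mathsf L$, and $\eta\ge c\epsilon/\delta$. Player $i$ holds $y_i\in[-1,1]^K$. Nodes in $V_i$ have utility $\sum_jy_{ij}\psi_j$, and all other nodes have utility zero.

Choose a public radius $t$ uniformly from $\{0,\dots,\lceil\ell/2\rceil-1\}$. Player $i$ simulates the nodes within distance $t$ of $V_i$, and these regions are disjoint. Each player posts every message leaving its region. All players simulate the remaining nodes from the board and public randomness. Finally, one player posts the cube containing an output.

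A directed link leaves a region for at most one value of $t$. On every input, at most $2B/\ell$ transmitted bits are therefore posted in expectation. Describing each with its round and link takes $O(\mathsf L)$ bits. Since $\ell\le n\le6B$, the expected description length of the board is at most
$$C\mathsf L(1+B/\ell)\le C\mathsf LB/\ell. \tag{13}$$

**Step 3: The third term for many sets.** Suppose that $q\ge72\ln(100K)$. Put $\alpha=\sqrt{2\ln(100K)/q}$ and $\beta=3\alpha\le1/2$.

Under $\mathbb P_0$, the $y_{ij}$ are independent fair signs. Under $\mathbb P_j$, the signs in column $j$ have mean $\beta$. By Hoeffding's inequality, with $\mathbb P_j$-probability at least $0.99$, column $j$ has average at least $2\alpha$ and every other column has average at most $\alpha$.

On this event, every design outside cube $j$ has regret at least
$$\eta\,\frac{qv}n\,\alpha\ge\eta\delta\sqrt q\,\alpha\ge c\epsilon>\epsilon/\mathsf L .$$
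Lemma 3 applies with $L_{ij}=1+\beta y_{ij}$. Together with (13), it gives
$$B\ge c\,Kq\ell/\mathsf L^2. \tag{14}$$

**Step 4: The third term for few sets.** Suppose that $q<72\ln(100K)$. Use only players 1 and 2, with $y_1,y_2\in\{0,1\}^K$.

If their vectors have a common one, every design outside the corresponding cubes has regret at least $\eta v/n\ge c\epsilon/\sqrt{\mathsf L}>\epsilon/\mathsf L$. Checking the output cube thus solves set disjointness with error at most $0.1$.

To skip silent rounds, each player announces when it would next post if the other stayed silent. The simulation still has the expected cost (13). Bounded-error randomized disjointness on $K$ elements requires $\Omega(K)$ bits [22]. So $B\ge cK\ell/\mathsf L$, which implies (14).

These two steps cover every $\delta$ for which separated sets exist. They exist at $\delta=1/3$, by splitting the nodes in half. In particular,
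$$B\ge c\,\epsilon^{-d/s}/\mathsf L^2. \tag{15}$$
This also covers the convention $\Lambda(\delta)=1$.

**Step 5: The second term.** Extra records can be ignored, so we may assume $N\ge\epsilon^{-d/s}$. Use the cubes of Step 2 with $\delta=1$, so that $K\asymp\epsilon^{-d/s}$ and $\eta\asymp\epsilon$. Put $\lambda=N/K\ge c$ and $\beta=C_2\mathsf L\eta\sqrt\lambda$, with $C_2$ a large constant.

If $\beta>1/2$, the second term of (4) is at most $C\mathsf L^2K$, so (15) bounds it with a loss of $\mathsf L^4$. Step 4 with $q=2$ and $\delta=1/3$ gives the sharper bound $B\ge cK/\mathsf L$, which reduces the loss to $\mathsf L^3$.

Assume now that $\beta\le1/2$. Each node is a player, and all record locations are public. Under $\mathbb P_0$ all utilities vanish. Under $\mathbb P_j$ they all equal $\psi_j$, and a successful output lies in cube $j$.

Let $Z_{ij}$ consist of node $i$'s rewards in cube $j$. Its likelihood ratio is $L_{ij}=\prod(1+r\psi_j(x))$, with the product over those records.

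With probability at least $0.99$, every node has at most $\bar m=C\mathsf L\lambda$ records in every cube. Given such locations, Hoeffding's inequality gives
$$|\ln L_{ij}|\le\eta\sqrt{2\bar m\ln(800n)}+2\bar m\eta^2\le\beta/4,$$
except with probability $1/(400n)$, under either $\mathbb P_0$ or $\mathbb P_j$. Let $E$ be the event $|\ln L_{ij}|\le\beta/4$. Conditionally on the locations, define
$$\widetilde L_{ij}=1+(L_{ij}-1)\mathbf 1_E-\mathbb E_0[(L_{ij}-1)\mathbf 1_E].$$
For all other location configurations, set $\widetilde L_{ij}=1$.

Then $\widetilde L_{ij}$ has conditional mean one and $|\widetilde L_{ij}-1|\le\beta$. On good locations, the change at one node has total variation at most $\mathbb P_0(E^c)+\mathbb P_j(E^c)$. The modified law is thus within $0.02$ of $\mathbb P_j$.

Lemma 3 gives $C\mathsf LB\ge K/(4\beta^2)$. Therefore
$$B\ge\frac{c\,K^2}{\mathsf L^3N\epsilon^2}\ge\frac{c\,\epsilon^{-2-2d/s}}{\mathsf L^3N}.$$
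Together with (12) and (14), this proves the claim. ∎

## Appendix E: Proof of Theorem 3

**Step 1: A protocol.** Partition $\mathcal X$ into cubes of side $h\in[c\tau/2,c\tau]$, for a small constant $c$. Node $i$ *accepts* $Q$ if its empirical Gram matrix satisfies $\widehat G_Q\succeq(a/2)I$.

Since $Nh^d\ge C\mathsf L$, Bernstein's inequality gives $\|\widehat G_Q-G_Q\|\le a/2$ for all nodes and cubes with probability at least $0.99$. On this event, all nodes accept every cube that contains an interior design. Conversely, a cube accepted by node $i$ contains one of its records, so all its points are within $\tau$ of $\mathcal X_i$.

Condition on the record locations. On an accepted cube, the least-squares polynomial has bias at most $Ch^s$. Its coefficients are sub-Gaussian with variance proxy $C/(Nh^d)$. With probability at least $0.99$, the average of these fits therefore has error at most
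$$Ch^s+C\sqrt{\mathsf L/(nNh^d)}\le\epsilon/4$$
on every cube that all nodes accept.

The nodes aggregate their acceptance bits and rounded coefficients along a spanning tree. The root maximizes the average fit over a sufficiently fine grid in the commonly accepted cubes and broadcasts the result. This succeeds with traffic $C\mathsf Lnh^{-d}$.

**Step 2: Records.** The case $k=1$ of (10) uses full supports and holds for every $n$. It gives $N\ge c\epsilon^{-d/s}/(n\epsilon^2)$.

Next, take two disjoint cubes of side $C\tau$. In each, place a bump of height $2\epsilon$ whose support is more than $\tau$ from the cube's boundary. Every utility is the sum of these bumps. Node 1 is uniform on the complement of one of the two cubes, and the other nodes are uniform on $\mathcal X$.

A successful output must lie in the bump of the cube that was not removed. The two data laws have total variation distance at most $CN\tau^d$. Hence $N\ge c\tau^{-d}=c\epsilon^{-d/s}$.

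**Step 3: Traffic.** Place $K\asymp\tau^{-d}$ such cubes in a region of volume at most $1-1/b$, and let every utility be the sum of their bumps. Given a set $I_i\subseteq\{1,\dots,K\}$, node $i$ is uniform on $\mathcal X$ with the cubes outside $I_i$ removed. Its density lies in $[1,b]$ on its support.

If $\bigcap_iI_i$ is nonempty, a successful output identifies one of its elements. Checking that element at every node solves $n$-party set disjointness with one-sided error.

A coordinator can simulate the network and this check with $C\mathsf L(n+B)$ bits. To skip silent rounds, each node reports its next planned transmission and updates that report after sending or receiving a message.

In the coordinator model, bounded-error randomized disjointness requires $\Omega(nK)$ bits when $n=\Omega(\log K)$ [23]. For smaller $n$, the two-party bound [22] gives $\Omega(K)$. In both cases the cost is $\Omega(nK/\mathsf L)$. The argument for (12) uses full supports and still gives $B\ge n/6$. We conclude that $B\ge c\,nK/\mathsf L^2$. ∎
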